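\documentclass[5p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\biboptions{authoryear,round}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}
\title{Exact Learning Constant of Homogeneous Multiclass Linear Predictors under Metric Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Combinatorial dimensions usually determine the risk of learning only up to constant factors, and they ignore which labels are confused. We determine the leading constant of the realizable minimax risk of homogeneous linear predictors with \(n\ge4\) features and \(k\) pairwise distinct class weights, for every metric loss on the labels. After \(t\) examples, the risk lies between \(\rho/(t+2D)\) and \(\rho/(t+1)\). Here \(D=n(k-1)-1\), and \(\rho\) is the greatest total length of a multigraph on the labels in which any \(b\ge2\) labels span at most \(n(b-1)-1\) edges. For the zero--one loss, the bounds hold for all \(n\ge3\) with \(\rho=D\), which is the Natarajan dimension when \(k\ge3\).
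\end{abstract}
\begin{keyword}
Minimax risk \sep Multiclass classification \sep Natarajan dimension \sep Metric loss \sep Sparse multigraphs
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:introduction}

This paper concerns the accuracy with which a multiclass predictor can be learned. A learner sees \(t\) independent examples, labeled by an unknown member of a hypothesis class, and must label one more. For binary classes of VC dimension \(d\), \citet{haussler1994} achieved error probability \(d/(t+1)\), and \citet{li2001} showed that the constant is optimal for some classes. For affine halfspaces in \(\R^p\), \citet{long2020} proved the lower bound \((p-o(1))/t\) for proper learners, to be compared with the upper bound \((p+1)/(t+1)\).

For multiclass problems, \citet{daniely2014} related the optimal error to the density of the one-inclusion hypergraph and gave compression schemes for linear classes. \citet{pabbaraju2026} bounded this density by the DS dimension, which determines the sample complexity under the zero--one loss up to constant factors.

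For homogeneous linear predictors with \(n\) features and \(k\) pairwise distinct class weights, \citet{pan2026} bounded the Natarajan dimension by \(n(k-1)\). \citet{liu2026} showed that it equals \(n(k-1)-1\) for \(n,k\ge3\). Their shattered set has additional structure: each point has two candidate labels, and these pairs are edges of a polytope. The dimension records only the number of pairs. We ask which pairs of labels a learner can be forced to confuse, and how often. This matters whenever mistakes have unequal costs, as with ordered or hierarchical labels.

We show that, for \(n\ge4\) and every metric loss, the minimax risk is asymptotic to \(\rho/t\), where \(\rho\) is the weight of a heaviest basis of the parallel-redrawing matroid from rigidity theory \citep{whiteley1996}. For \(n,k\ge3\) and the zero--one loss, the constant is precisely the Natarajan dimension. The lower bound realizes a basis on the edges of a polytope and turns each edge into an independent threshold problem. The upper bound uses a symmetric zero-sum game to show that the one-inclusion density is at most the number of parameters minus one. We apply this to every subset of the labels and find that the expected confusions of the posterior mode always lie in the matroid polytope.

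Definitions and the main theorem are given in Section~\ref{sec:preliminaries}. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the two bounds, and Section~\ref{sec:conclusion} describes what remains open.

\section{Preliminaries}\label{sec:preliminaries}

This section defines the risk and the two combinatorial quantities that control it, and then states the result.

\subsection{Predictors and minimax risk}

Let \(k\ge2\) and \([k]=\{1,\ldots,k\}\). For \(W=(w_1,\ldots,w_k)\in\R^{nk}\) and \(x\in\R^n\), let \(h_W(x)\) be the smallest label \(c\) maximizing \(w_c\cdot x\). As in \citet{liu2026}, the class \(\cH_{n,k}\) consists of the predictors \(h_W\) with pairwise distinct \(w_1,\ldots,w_k\). Throughout, \(\ell\) is a metric on \([k]\), and
\[
D=n(k-1)-1.
\]

\begin{definition}[Minimax risk]
Let \(X_0,\ldots,X_t\) be independent with law \(\mu\) on \(\R^n\), and let \(h\in\cH_{n,k}\). A learner receives \((X_r,h(X_r))_{r=1}^t\) and \(X_0\), and outputs a possibly random label \(\widehat Y\). The minimax risk is
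\[
R_t(\ell)=\inf_{\text{learners}}\ \sup_{\mu,h}\ \E\,\ell\bigl(h(X_0),\widehat Y\bigr).
\]
\end{definition}

\subsection{Sparse multigraphs}

Let \(z\) assign a number \(z_p\ge0\) to each unordered pair \(p\) of distinct labels. Write \(z(B)=\sum_{p\subseteq B}z_p\) and \(\ell(z)=\sum_p\ell(p)z_p\). We identify integer vectors \(z\) with multigraphs on \([k]\).

\begin{definition}[Sparsity]
The vector \(z\) is \(n\)-sparse if
\begin{equation}\label{eq:sparse}
z(B)\le n(|B|-1)-1
\end{equation}
for all \(B\subseteq[k]\) with \(|B|\ge2\). Let \(\rho_n(\ell)\) be the maximum of \(\ell(G)\) over all \(n\)-sparse multigraphs \(G\).
\end{definition}

The following instance of the greedy theorem of \citet{edmonds1970} computes \(\rho_n(\ell)\). We include a proof for completeness.

\begin{lemma}\label{lem:greedy}
List the pairs \(p_1,\ldots,p_s\) by nonincreasing length, and give each in turn the largest multiplicity that preserves \(n\)-sparsity. The resulting multigraph \(G\) satisfies \(\ell(z)\le\ell(G)\) for every real \(n\)-sparse vector \(z\). In particular, \(\ell(G)=\rho_n(\ell)\).
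\end{lemma}

\begin{proof}
Let \(G^j\) be the multigraph after \(j\) steps, and call \(B\) tight if \(G^j\) attains equality in~\eqref{eq:sparse}. Each of \(p_1,\ldots,p_j\) lies in a tight set. Since
\[
G^j(B\cup B')\ge G^j(B)+G^j(B')-G^j(B\cap B'),
\]
two tight sets sharing a pair have a tight union. Thus distinct maximal tight sets share no pair. Summing over these sets gives
\[
\sum_{i\le j}z_{p_i}\le\sum_Bz(B)\le\sum_BG^j(B)\le\sum_{i\le j}G_{p_i}.
\]
Multiply by \(\ell(p_j)-\ell(p_{j+1})\ge0\), where \(\ell(p_{s+1})=0\), and sum over \(j\).
\end{proof}

We also use the theorem of \citet{nashwilliams1964}: a multigraph \(G\) splits into \(n\) forests if \(G(B)\le n(|B|-1)\) for every nonempty \(B\).

\subsection{One-inclusion density}

Let \(\cF\subseteq[k]^N\) and \(i\in[N]\). An \(i\)-fiber of \(\cF\) is a maximal nonempty set of members that agree outside coordinate \(i\). Put
\[
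e(\cF)=\sum_{i=1}^N\ \sum_{i\text{-fibers }A}(|A|-1).
\]
The ratio \(e(\cF)/|\cF|\) is the one-inclusion density. For \(k=2\), the number \(e(\cF)\) counts the cube edges with both ends in \(\cF\), and the edge-isoperimetric inequality \citep{hart1976} gives
\begin{equation}\label{eq:cube}
e(\cF)\le\tfrac12|\cF|\log_2|\cF|.
\end{equation}

\subsection{Main result}

\begin{theorem}[Exact constant]\label{thm:main}
Let \(n\ge4\) and \(k\ge2\). For every metric \(\ell\) on \([k]\) and every \(t\ge0\),
\begin{equation}\label{eq:main}
\frac{\rho_n(\ell)}{t+2D}\le R_t(\ell)\le\frac{\rho_n(\ell)}{t+1}.
\end{equation}
For \(n=3\), the upper bound always holds, and the lower bound holds if a planar multigraph attains \(\rho_3(\ell)\). For the zero--one loss, \eqref{eq:main} holds for all \(n\ge3\), with \(\rho_n(\ell)=D\).
\end{theorem}

Whenever~\eqref{eq:main} holds, the least \(t\) with \(R_t(\ell)\le\varepsilon\) lies between \(\rho_n(\ell)/\varepsilon-2D\) and \(\rho_n(\ell)/\varepsilon\). The sample complexity is therefore determined up to an additive term independent of \(\varepsilon\).

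\section{A lower bound}\label{sec:lower}

Call a multigraph \(G\) on \([k]\) \emph{exposed in \(\R^n\)} if there are distinct \(u_1,\ldots,u_k\in\R^n\) such that every edge \(\{a,b\}\) has a vector \(x\) with
\begin{equation}\label{eq:exposed}
u_a\cdot x=u_b\cdot x>u_c\cdot x\qquad(c\notin\{a,b\}).
\end{equation}

\begin{proposition}[Lower bound]\label{prop:lower}
Let \(n\ge2\), and let \(G\) be an \(n\)-sparse multigraph with \(m\ge1\) edges that is exposed in \(\R^n\). Then
\[
R_t(\ell)\ge\frac{\ell(G)}{t+2m}.
\]
This remains true if the maximal score of the target is required to be attained by a unique label almost surely.
\end{proposition}

The proof has three steps. Step~1 chooses the vectors in~\eqref{eq:exposed} so that their score comparisons are linearly independent. It combines the exposed-edge construction of \citet{liu2026} with the generic independence theorem for parallel redrawings \citep{whiteley1996}, which we prove in the form needed. Step~2 produces \(m\) independent thresholds. Step~3 applies Ramsey's theorem so that the learner can use only the order of the sample, as \citet{alon2019} did for private learning of thresholds.

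\begin{proof}
Let the edges of \(G\) be \(\{a_i,b_i\}\), \(i\in[m]\). For \(x=(x_1,\ldots,x_m)\in\R^{nm}\), define the comparison matrix \(T_x\) by
\[
(T_xW)_i=(w_{b_i}-w_{a_i})\cdot x_i.
\]

\emph{Step 1: independent comparisons on exposed edges.}
Add any pair \(\{a,b\}\) to \(G\) as an extra edge, with its own vector \(x_{m+1}\). By~\eqref{eq:sparse}, the enlarged multigraph splits into \(n\) forests. If the edges of the \(j\)-th forest receive the \(j\)-th standard basis vector, the \(m+1\) comparison rows are independent, because the signed incidence vectors of a forest are independent. Their Gram determinant is therefore a nonzero polynomial in \((x,x_{m+1})\).

Choose \((x,x_{m+1})\) at which none of these \(\binom k2\) polynomials vanishes. Then \(T_x\) has rank \(m\), and none of the functionals \(W\mapsto(w_b-w_a)\cdot x_{m+1}\) vanishes identically on \(\ker T_x\). A real vector space is not a finite union of proper subspaces, so \(\ker T_x\) contains a tuple \(W^0\) of pairwise distinct weights.

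For \(U\in\R^{nk}\) and \(y\in\R^{nm}\), set
\[
d_i=u_{b_i}-u_{a_i},\qquad \xi_i=\|d_i\|^2y_i-(d_i\cdot y_i)d_i.
\]
Then \(d_i\cdot\xi_i=0\) identically. The polynomial \(\det(T_\xi T_\xi^\top)\) in \((U,y)\) is nonzero at \((W^0,x)\), where \(\xi_i=\|d_i\|^2x_i\). It is thus nonzero on a dense set.

Now take \(U\) and the vectors \(y_i\) from~\eqref{eq:exposed}. Each \(\xi_i\) is then a positive multiple of \(y_i\), so the distinctness of the weights and the strict inequalities persist under small changes of \((U,y)\). Make such a change, and rename \(\xi\) as \(x\). We obtain distinct weights \(U\) and vectors \(x_i\) satisfying~\eqref{eq:exposed} for \(\{a_i,b_i\}\), such that \(T_x\) has rank \(m\).

\emph{Step 2: a product of thresholds.}
Let \(\gamma_i(\tau)=x_i+\tau d_i\). For \(\theta\in\R^m\), let \(T(\theta)\) be the comparison matrix of \((\gamma_i(\theta_i))_{i=1}^m\), and let \(W(\theta)\) be the orthogonal projection of \(U\) onto its kernel. Since \(T(0)\) has full row rank, \(W(\theta)\) is continuous near \(0\), and \(W(0)=U\).

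Hence there is \(\delta>0\) with the following properties for all \(\theta\in[-\delta,\delta]^m\), \(|\tau|\le\delta\), and \(i\in[m]\). The weights \(w_c\) of \(W(\theta)\) are distinct, both \(a_i\) and \(b_i\) strictly outscore all other labels at \(\gamma_i(\tau)\), and \((w_{b_i}-w_{a_i})\cdot d_i>0\). As \(T(\theta)W(\theta)=0\), we have
\[
(w_{b_i}-w_{a_i})\cdot\gamma_i(\tau)=(\tau-\theta_i)\,(w_{b_i}-w_{a_i})\cdot d_i.
\]
For positive integers \(j\) and \(s_1,\ldots,s_m\), put \(\phi(i,j)=\gamma_i(-\delta/j)\), and let \(h_s=h_{W(\theta)}\) with \(\theta_i=-\delta/(s_i+\frac12)\). Then, with no ties,
\[
h_s(\phi(i,j))=
\begin{cases}
a_i,&j\le s_i,\\
b_i,&j>s_i.
\end{cases}
\]

\emph{Step 3: reduction to order patterns.}
Fix a learner and \(0<\eta<1/k\). A \emph{pattern} consists of indices \(i_0,\ldots,i_t\in[m]\), a permutation \(\sigma\) of \(\{0,\ldots,t\}\), and \(t\) training labels. A pattern and a set of positive integers \(j_0<\cdots<j_t\) determine an input to the learner, with \(X_r=\phi(i_r,j_{\sigma(r)})\). Color this set by the table of the learner's output probabilities for all patterns, rounded down to multiples of \(\eta\).

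There are finitely many colors. By Ramsey's theorem, all \((t+1)\)-subsets of some infinite set have the same color. Choose blocks \(J_1<\cdots<J_m\) in this set, each of size \(L\). On inputs with distinct integers from these blocks, the rounded probabilities depend only on the pattern.

Let \(\mu\) be the law of \(\phi(I,j)\), where \(I\) is uniform on \([m]\) and \(j\) is uniform on \(J_I\). Take the target \(h_s\), with independent uniform \(s_i\in J_i\). Condition on the block indices \(I_0,\ldots,I_t\) of \(X_0,\ldots,X_t\). Put \(i=I_0\), and let \(M\) count the \(r\ge1\) with \(I_r=i\).

With probability at least \(1-\binom{t+m+1}{2}/L\), the \(t+1\) sampled integers and \(s_1,\ldots,s_m\) are all distinct. Given this event, their relative orders within the blocks are uniform and independent. Condition also on the order of the sampled integers and on the training labels outside block \(i\). Then \(s_i\) is equally likely to lie in each of the \(M+2\) gaps formed by the sampled integers in \(J_i\).

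The two gaps adjacent to the test point give the same pattern, with correct answers \(a_i\) and \(b_i\). If \(q_c\) denotes the rounded probability of output \(c\) for this pattern, then
\[
\sum_cq_c\bigl(\ell(a_i,c)+\ell(b_i,c)\bigr)\ge(1-k\eta)\,\ell(a_i,b_i).
\]
The conditional expected loss is therefore at least \((1-k\eta)\ell(a_i,b_i)/(M+2)\). The variable \(M\) is binomial with mean \(t/m\) and is independent of \(I_0\). Letting \(L\to\infty\) and then \(\eta\to0\), we find that the worst-case risk of the learner is at least
\[
\frac{\ell(G)}m\,\E\frac1{M+2}\ge\frac{\ell(G)}{t+2m},
\]
by Jensen's inequality.
\end{proof}

We now deduce the lower bounds in Theorem~\ref{thm:main}. An \(n\)-sparse multigraph has at most \(D\) edges, so it suffices to expose an optimal one. For \(n\ge4\), every multigraph is exposed. Take
\begin{equation}\label{eq:moment}
u_c=(c,c^2,c^3,c^4,0,\ldots,0),
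\end{equation}
and choose \(x\) so that \(u_c\cdot x=a^2b^2-(c-a)^2(c-b)^2\) as polynomials in \(c\).

For \(n=3\), every planar multigraph is exposed. If \(k\le3\), use a simplex. Otherwise, extend the underlying simple graph to a maximal planar graph. This graph is \(3\)-connected, so by Steinitz's theorem it is the graph of a three-dimensional polytope \citep{ziegler1995}.

For the zero--one loss, join label \(1\) to every other label by \(n-1\) edges, and join label \(2\) to every \(c\ge3\) by one edge. Sets containing both \(1\) and \(2\) attain equality in~\eqref{eq:sparse}, and any other set \(B\) spans at most \((n-1)(|B|-1)\) edges. This multigraph is planar and \(n\)-sparse, and it has \(D\) edges.

\begin{example}[Four ordered labels]\label{ex:ordered}
Let \(k=4\), \(n\ge3\), and \(\ell(a,b)=|a-b|\). Lemma~\ref{lem:greedy} gives the following planar multigraph.
\begin{center}
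\begin{tabular}{ccc}
\toprule
Pair&Length&Multiplicity\\
\midrule
\(\{1,4\}\)&3&\(n-1\)\\
\(\{1,3\}\)&2&\(n-1\)\\
\(\{2,4\}\)&2&\(n-1\)\\
\(\{2,3\}\)&1&2\\
\bottomrule
\end{tabular}
\end{center}
Thus \(\rho_n(\ell)=7n-5\) and \(R_t(\ell)\ge(7n-5)/(t+6n-2)\).
\end{example}

\section{An upper bound}\label{sec:upper}

We first bound the one-inclusion density by \(D\). Applied to subsets of the labels, this bound will supply all the inequalities~\eqref{eq:sparse}.

\subsection{Symmetric games and density}

Support-vector arguments select a point of a cone by minimizing a norm, and the selection depends on at most \(d\) constraints in dimension \(d\); see \citet{daniely2014}. We select instead an optimal strategy of a skew-symmetric game, which depends on at most \(d-1\). Uniqueness of such strategies under nondegeneracy conditions is familiar in game theory \citep{laffond1997}. A cone is \emph{pointed} if it contains no line.

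\begin{lemma}\label{lem:cones}
For \(i\in[N]\) and \(c\in[k]\), let \(K_{i,c}\subseteq\R^d\) be polyhedral cones with \(K_{i,c}\cap K_{i,c'}=\{0\}\) whenever \(c\ne c'\). For \(f\in[k]^N\), put
\[
K_f=\bigcap_jK_{j,f(j)},\qquad K_f^i=\bigcap_{j\ne i}K_{j,f(j)}.
\]
Suppose that \(K_f\ne\{0\}\) and \(K_f^i\) is pointed for all \(f\in\cF\) and \(i\in[N]\). Then \(e(\cF)\le(d-1)|\cF|\).
\end{lemma}

\begin{proof}
The restriction of a generic skew-symmetric bilinear form to a fixed subspace has a kernel of dimension at most one. Choose such a form \(\omega\) on \(\R^d\) that has this property on the span of every face of every \(K_f^i\). Call a nonzero \(v\) in a cone \(K\) \emph{optimal} if \(\omega(v,u)\ge0\) for all \(u\in K\).

Every nonzero pointed polyhedral cone has an optimal vector. Indeed, let \(g_1,\ldots,g_s\) be nonzero generators. The matrix game \((\omega(g_i,g_j))\) is skew-symmetric and has value zero. Hence some convex combination \(v\) of the generators satisfies \(\omega(v,g_j)\ge0\) for all \(j\), and pointedness gives \(v\ne0\).

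In \(K_f^i\), the optimal vector is unique up to positive scaling. Otherwise, by pointedness, there are linearly independent optimal vectors \(v,v'\). Both \(\omega(v,v')\) and \(\omega(v',v)\) are nonnegative, so both are zero. Let \(F\) be the face containing \(v+v'\) in its relative interior; it contains \(v\) and \(v'\). The functionals \(\omega(v,\cdot)\) and \(\omega(v',\cdot)\) are nonnegative on \(F\) and vanish at \(v+v'\), so they vanish on the span of \(F\). This contradicts the choice of \(\omega\).

For each \(f\in\cF\), choose an optimal \(v_f\in K_f\). Describe each \(K_{j,f(j)}\) by finitely many linear inequalities \(\alpha\ge0\). By Farkas' lemma, \(\omega(v_f,\cdot)\) is a nonnegative combination of these functionals. Since \(\omega(v_f,v_f)=0\), every functional with a positive coefficient vanishes at \(v_f\). Such functionals lie in a space of dimension \(d-1\), so by Carath\'eodory's theorem for cones, at most \(d-1\) are needed.

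Call \((f,i)\) good if \(v_f\) is optimal in \(K_f^i\). We have shown that, for each \(f\), at most \(d-1\) pairs \((f,i)\) are not good. If \(f\ne g\) lie in one \(i\)-fiber, then \(K_f^i=K_g^i\), while \(v_f\) and \(v_g\) lie on different rays. By uniqueness, at most one of \((f,i)\) and \((g,i)\) is good. Each fiber \(A\) thus accounts for at least \(|A|-1\) pairs that are not good, which proves the bound.
\end{proof}

In the next lemma, the case distinctions are needed only for vectors in special position.

\begin{lemma}[Density]\label{lem:density}
Let \(n\ge3\), \(k\ge2\), and \(x_1,\ldots,x_N\in\R^n\). Every family \(\cF\) of labelings of these vectors by members of \(\cH_{n,k}\) satisfies
\[
e(\cF)\le\bigl(n(k-1)-1\bigr)|\cF|.
\]
\end{lemma}

\begin{proof}
Put \(q=k-1\). Call an index \emph{free} if it has coefficient zero in every linear relation among the \(x_i\). Let \(V\) be the span of the vectors with nonfree indices, and let \(r=\dim V\). There are at most \(n-r\) free indices, and the nonfree vectors still span \(V\) after any one of them is deleted.

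Partition \(\cF\) according to the labels at the free indices. Regard each part as a family \(\cG\) of labelings of the nonfree indices. Since a fiber has at most \(k\) members,
\begin{equation}\label{eq:slices}
e(\cF)\le\frac{(n-r)q}{k}|\cF|+\sum_{\cG}e(\cG).
\end{equation}
If \(r=0\), every \(e(\cG)\) is zero. Suppose that \(r\ge1\), and fix a part \(\cG\).

For \(f\in\cG\), take realizing weights, subtract the first from all of them, and project orthogonally onto \(V\). This gives a parameter \(v^f=(v_2,\ldots,v_k)\in V^q\) that realizes \(f\) with \(v_1=0\). For each nonfree \(i\), let
\[
K_{i,1}=\{v\in V^q:v_c\cdot x_i\le0\text{ for all }c\},
\]
the set of parameters predicting \(1\) at \(x_i\). For \(c\ge2\), let \(K_{i,c}\) be the cone generated by the \(v^f\) with \(f(i)=c\), or \(\{0\}\) if there are none.

A prediction is specified by strict and weak homogeneous linear inequalities. Hence, for \(c\ge2\), every nonzero \(v\in K_{i,c}\) predicts \(c\) at \(x_i\) and has \(v_c\cdot x_i>0\). These cones are therefore pointed, and any two of \(K_{i,1},\ldots,K_{i,k}\) meet only at zero.

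Each \(K_f^i\) is pointed. This is immediate if \(f(j)\ge2\) for some \(j\ne i\). Otherwise, \(\pm v\in K_f^i\) forces \(v_c\cdot x_j=0\) for all \(c\) and all nonfree \(j\ne i\), so \(v=0\).

Moreover, \(v^f\in K_f\) is nonzero unless \(f\) is the constant labeling \(\one\). Lemma~\ref{lem:cones} gives
\begin{equation}\label{eq:regular}
e(\cG)\le(rq-1)|\cG|,
\end{equation}
except possibly when \(\one\in\cG\) and \(K_{\one}=\{0\}\). In that exceptional situation, we apply the lemma to \(\cG\setminus\{\one\}\) and obtain
\begin{equation}\label{eq:exceptional}
e(\cG)\le(rq-1)(|\cG|-1)+\nu,
\end{equation}
where \(\nu\le|\cG|-1\) counts the indices \(i\) for which the \(i\)-fiber of \(\one\) has another member.

\emph{Case \(r=n\).}
There are no free indices, and distinctness of the weights gives \(v^f\ne0\) for every \(f\). Thus~\eqref{eq:regular} is the required bound.

\emph{Case \(r<n\), with \(k\ge3\) or \(r\le n-2\).}
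Both~\eqref{eq:regular} and~\eqref{eq:exceptional} imply \(e(\cG)\le rq|\cG|\), which also holds for \(r=0\). By~\eqref{eq:slices},
\[
e(\cF)\le\Bigl(nq-\frac{(n-r)q^2}{k}\Bigr)|\cF|\le(nq-1)|\cF|.
\]

\emph{Case \(k=2\) and \(r=n-1\).}
By~\eqref{eq:slices}, it suffices to prove \(e(\cG)\le(r-\frac12)|\cG|\). Only the exceptional situation needs attention. There \(K_{\one}=\{0\}\), so the nonfree vectors positively span \(V\). Every finite positive spanning set of an \(r\)-dimensional space contains one of size at most \(2r\) \citep{davis1954}. A parameter predicting \(1\) on such a subset is zero, so \(\nu\le2r\).

Now~\eqref{eq:exceptional} gives \(e(\cG)\le(r-1)|\cG|+r+1\), which suffices if \(|\cG|\ge2r+2\). Otherwise \(|\cG|\le2r+1\le2^{2r-1}\), because \(r\ge2\), and~\eqref{eq:cube} applies.
\end{proof}

Lemma~\ref{lem:density} does not follow from the bound by the DS dimension in \citet{pabbaraju2026}. For \(k=2\), that dimension is \(n\). For \(k=3\), it is at least \(2n\). To see this, let the \(j\)-th coordinates of the three weights be any permutation of \((-1,0,1)\), independently for each \(j\). On the vectors \(\pm e_1,\ldots,\pm e_n\), this gives a family in which every fiber has two members.

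\subsection{Confusion vectors and the minimax learner}

\begin{proposition}[Upper bound]\label{prop:upper}
For \(n\ge3\) and \(k\ge2\), we have \(R_t(\ell)\le\rho_n(\ell)/(t+1)\).
\end{proposition}

Step~1 fixes a prior on the labelings of \(t+1\) vectors and shows that the expected confusions of the posterior mode are \(n\)-sparse. The use of density to control arbitrary priors goes back to \citet{haussler1995}. Step~2 removes the prior by the minimax theorem. Step~3 is the leave-one-out argument of \citet{haussler1994}.

\begin{proof}
Fix \(N=t+1\) vectors, and let \(\cF\) be the family of all their labelings by \(\cH_{n,k}\).

\emph{Step 1: sparsity of the confusion vector.}
Let \(\pi\) be a probability distribution on \(\cF\). For every \(i\), select a member of greatest probability in each \(i\)-fiber. Write \(f^i\) for the member selected in the \(i\)-fiber of \(f\). For each pair \(p\) of distinct labels, define
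\[
z_p=\sum_{i=1}^N\pi\bigl\{f:\{f(i),f^i(i)\}=p\bigr\}.
\]
Fix \(B\subseteq[k]\) with \(|B|\ge2\), and put \(D_B=n(|B|-1)-1\). Call \((f,i)\) a \(B\)-error if \(f(i)\) and \(f^i(i)\) are distinct members of \(B\).

Group the labelings \(f\) according to the set \(S=f^{-1}(B)\) and the values of \(f\) outside \(S\). For a group \(\mathcal C\) and \(\lambda\ge0\), let
\[
\mathcal C_\lambda=\{f\in\mathcal C:\pi(f)>\lambda\}.
\]
Deleting the weights of the labels outside \(B\) changes no prediction on \(S\). The restrictions of the members of \(\mathcal C_\lambda\) to \(S\) are thus realized by \(\cH_{n,|B|}\), after an increasing relabeling of \(B\). Since the members agree outside \(S\), Lemma~\ref{lem:density} gives \(e(\mathcal C_\lambda)\le D_B|\mathcal C_\lambda|\).

Suppose that \((f,i)\) is a \(B\)-error with \(f\in\mathcal C_\lambda\). Then \(f^i\) belongs to the same group and \(\pi(f^i)\ge\pi(f)\), so \(f^i\in\mathcal C_\lambda\). The pair \((f^i,i)\) is not an error. Hence each \(i\)-fiber \(A\) of \(\mathcal C_\lambda\) contributes at most \(|A|-1\) errors, and there are at most \(D_B|\mathcal C_\lambda|\) \(B\)-errors with \(f\in\mathcal C_\lambda\). Summing over the groups and integrating over \(\lambda\), we obtain
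\[
z(B)\le D_B\int_0^1|\{f:\pi(f)>\lambda\}|\,d\lambda=D_B.
\]
So \(z\) is \(n\)-sparse, and Lemma~\ref{lem:greedy} yields
\begin{equation}\label{eq:bayes}
\E_{f\sim\pi}\sum_{i=1}^N\ell\bigl(f(i),f^i(i)\bigr)=\ell(z)\le\rho_n(\ell).
\end{equation}

\emph{Step 2: removal of the prior.}
A \emph{rule} \(\psi\) assigns a label \(\psi_i(f)\) to every index \(i\) and every \(f\in\cF\), depending on \(f\) only through its values outside \(i\). There are finitely many rules. By~\eqref{eq:bayes}, every prior admits a rule whose expected total loss is at most \(\rho_n(\ell)\). The minimax theorem therefore gives a random rule with
\begin{equation}\label{eq:loo}
\E_\psi\sum_{i=1}^N\ell\bigl(f(i),\psi_i(f)\bigr)\le\rho_n(\ell)
\quad\text{for all }f\in\cF.
\end{equation}
Fix one such random rule for each possible family \(\cF\).

\emph{Step 3: independent samples.}
The learner sorts \(X_0,\ldots,X_t\) lexicographically, ordering equal vectors uniformly at random. It forms the family \(\cF\) of the sorted tuple and applies the random rule at the position of \(X_0\). This uses only the training labels. The learner is measurable, since each possible \(\cF\) arises on a semialgebraic set of tuples. Given the sorted tuple, the position of \(X_0\) is uniform on \([N]\). By~\eqref{eq:loo}, the expected loss is at most \(\rho_n(\ell)/N\).
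\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{example}[continued]
For the four ordered labels of Example~\ref{ex:ordered} and \(n=3\),
\[
\frac{16}{t+16}\le R_t(\ell)\le\frac{16}{t+1}.
\]
The Natarajan dimension is \(8\), so comparison with the zero--one loss would locate the constant only between \(8\) and \(24\).
\end{example}

\subsection{Affine predictors and the plane}

The bounds~\eqref{eq:main}, with \(n=p+1\), also hold for predictors with distinct affine scores on \(\R^p\), \(p\ge3\). These are the restrictions of \(\cH_{n,k}\) to the hyperplane on which the fourth coordinate is \(-1\), so the upper bound is inherited. The vectors chosen for~\eqref{eq:moment} lie in this hyperplane. The proof of Proposition~\ref{prop:lower} moves them arbitrarily little, and a positive rescaling returns them to it without changing any prediction. In particular, the minimax error for affine halfspaces, over all learners, lies between \(p/(t+2p)\) and \(p/(t+1)\). This extends the lower bound of \citet{long2020} to improper learners and shows that its constant is attained by one.

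For \(n=2\), a different optimization problem gives the constant.

\begin{proposition}\label{prop:plane}
Let \(n=2\), \(k\ge3\), and \(t\ge1\), and admit only targets whose maximal score is almost surely attained by a unique label. If \(\tau(\ell)\) is the greatest length of a Hamiltonian cycle on \([k]\), then
\[
\frac{\tau(\ell)}{t+2k}\le R_t(\ell)\le\frac{\tau(\ell)}{t+1}.
\]
\end{proposition}

\begin{proof}
A Hamiltonian cycle is \(2\)-sparse and is exposed by a convex \(k\)-gon, so Proposition~\ref{prop:lower} gives the lower bound.

For the upper bound, rotate clockwise from the direction of \(X_0\), including that direction, and predict the label of the first training vector met. Each label wins uniquely on an arc of directions. Among the \(t+1\) vectors, there is thus at most one leave-one-out error for each label present, and it confuses that label with the next one present. The total loss is at most the length of a closed tour through these labels. By the triangle inequality, inserting the other labels does not shorten the tour. Exchangeability completes the proof.
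\end{proof}

\section{Conclusion}\label{sec:conclusion}

For \(n\ge4\), the minimax risk of homogeneous multiclass linear prediction under any metric loss is \(\rho_n(\ell)/t+O(t^{-2})\), and a greedy algorithm computes the constant. Under the zero--one loss, the constant equals the Natarajan dimension for all \(n,k\ge3\).

For \(n=3\) and metrics with no planar optimal multigraph, we have not determined the constant. The bounds then differ asymptotically by a factor of at most \(3/2\), since a doubled spanning tree is planar and \(3\)-sparse, while every \(3\)-sparse multigraph splits into three forests. It also remains open whether a proper or computationally efficient learner attains \(\rho_n(\ell)\).

\end{document}
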